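# Please Hold! Waiting Lists for Scoring Rules when New Candidates Keep Arriving

Claude

*Autonomous unpublished manuscript*

## Abstract

Candidates join an election one at a time, and a candidate who is released cannot be recalled. We ask how many must be kept waiting so that one of them always has at least $\rho$ times the best score, scores being computed over all candidates who have arrived. We consider deterministic procedures, at most $m$ candidates, and an unrestricted number of voters. For the Borda rule the answer is $\Theta(\log m\log\log m)$ for every fixed $0<\rho<1/2$, at least a power of $m$ for $\rho=1/2$, and $\Theta(m)$ for every fixed $\rho>1/2$. More generally, for a scoring rule given by a fixed function of relative rank that is continuous at both ends, the answer jumps from $\Theta(\log m\log\log m)$ to $m^{\Omega(1)}$ when $\rho$ crosses the mean score.

## 1 Introduction

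A jury that receives applications over several months cannot keep all applicants waiting until the end. Likewise, a group looking for a meeting date cannot block every slot that has been proposed. Some options must be let go while others are still arriving, and an option that is let go is usually lost.

This is the motivation of Chevaleyre, Lang, Maudet, Monnot and Xia [5], who study which candidates can still win after new ones are added. The others can be released at no risk. Their results also show the limits of this approach: under the Borda rule, with no bound on the number of newcomers, every Pareto-undominated candidate is a possible winner [5, Proposition 10]. A jury that insists on the winner may thus be unable to release anyone. This suggests a quantitative question: *how many candidates must be kept waiting if we accept a candidate whose score is within a constant factor of the winner's?*

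For Borda, a list of $O(\log m\log\log m)$ candidates guarantees any fixed fraction below $1/2$ of the best score, however many voters there are. The list can be maintained deterministically in polynomial time. The bound is tight: with an unrestricted electorate, no deterministic procedure with a list of size $o(\log m\log\log m)$ guarantees any positive constant fraction.

The question is related to online voting with a single incumbent [10, 11] and to quantile summaries of data streams [6, 12]. The usual streaming method repeatedly halves blocks of the input. Its standard analysis adds up the errors of about $\log m$ levels, which leads here to lists of order $\log^3 m$. Our main idea is that the errors stop adding up if each block is halved only after the next one has arrived.

Section 2 fixes notation. Section 3 defines waiting lists and treats veto and $K$-approval. Section 4 gives the procedure and Section 5 the lower bounds. Section 6 discusses earlier work, and Section 7 lists open questions.

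## 2 Background and notation

There are $n$ voters. Candidate $c_t$ arrives at time $t$, and $C_t=\{c_1,\dots,c_t\}$. A vote is a linear order $\succ$, and $P_t$ is the profile of votes on $C_t$. As in [5], $P_t$ extends $P_{t-1}$: each voter inserts $c_t$ somewhere in her ranking. A *top segment* of a vote is the set of its first $i$ candidates, for some $i$. Logarithms are in base 2 unless indicated.

With $t$ candidates, a scoring rule gives $\alpha_i$ points for position $i$, where $1\ge\alpha_1\ge\dots\ge\alpha_t\ge0$. The *score* of a candidate is its average number of points per voter. The mean score is $\mu_t=\frac1t\sum_i\alpha_i$. The $K$-approval rule gives one point to each of the first $K$ positions, plurality being the case $K=1$. Veto gives one point to every position but the last.

**Definition 1.** A *shape* is a nondecreasing function $f:[0,1]\to[0,1]$ with $f(0)=0$ and $f(1)=1$ that is continuous at $0$ and at $1$. With $t\ge2$ candidates, the rule $r_f$ gives $f(j/(t-1))$ points to a candidate ranked above exactly $j$ others. Its *mean* is $\mu=\int_0^1f$.

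We have $0<\mu<1$, and monotonicity gives $|\mu_t-\mu|\le1/t$. Borda has shape $f(z)=z$ and mean $1/2$. Approving the top $\gamma$ fraction of the candidates, for $0<\gamma<1$, corresponds to the indicator function of $[1-\gamma,1]$ and has mean $\gamma$.

## 3 Waiting lists when new candidates are added

**Definition 2.** A *history with $s$ seats* is a sequence of lists $S_0=\emptyset,S_1,\dots,S_m$ with $S_t\subseteq S_{t-1}\cup\{c_t\}$ and $|S_t|\le s$. A *procedure* knows $m$ and chooses $S_t$ deterministically after seeing $P_t$. It is *$\rho$-safe* for a rule $r$ if, for every number of voters, every profile and every $2\le t\le m$, some member of $S_t$ has at least $\rho$ times the highest score in $P_t$. We write $\mathrm{seats}_r(m,\rho)$ for the least number of seats of a $\rho$-safe procedure.

Released candidates still count in $P_t$, so the benchmark is the election that would have taken place had everybody stayed. In asymptotic statements about $\mathrm{seats}_r(m,\rho)$, the rule $r$ and the ratio $\rho\in(0,1]$ are fixed.

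**Example 1.** Two voters rank $m-1$ candidates in opposite orders, so all are tied under Borda. If both insert $c_m$ right below the same candidate $x$, then $x$ becomes the unique winner. Hence a $1$-safe procedure needs $m-1$ seats.

Veto and $K$-approval lie at two extremes.

**Proposition 1.** *For veto and $\rho<1$, $\lceil1/(1-\rho)\rceil$ seats suffice. For $K$-approval, at least $\rho m/(K+\rho)-1$ seats are needed.*

*Proof.* For veto, keep the first $s=\lceil1/(1-\rho)\rceil$ candidates. Up to time $s$ nobody is released, and afterwards one of them is vetoed by at most $n/s$ voters.

For $K$-approval, let $M=m-s-1$ and suppose $K(s+1)<\rho M$. Take voters $(i,j)$ with $1\le i\le s+1$ and $1\le j\le M$, where $(i,j)$ ranks $c_i$ first in $C_{s+1}$. Some $x\in C_{s+1}$ is not in $S_{s+1}$. Voter $(i,j)$ orders the remaining $M$ candidates by their $j$-th cyclic shift. She places them right below $x$ if $x$ is her favourite, and on top otherwise. Then $x$ is approved $M$ times, the rest of $C_{s+1}$ never, and each later candidate at most $K(s+1)$ times. So the procedure is not $\rho$-safe. ∎

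## 4 Short lists by delayed halving

Our procedure does not depend on the scoring rule. It gives each listed candidate a weight $w_t(c)$, which says how many candidates it stands for. Released candidates have weight $0$, and $w_t(U)$ is the total weight of a set $U$. The *deficit* of a voter at time $t$ is the maximum of $|U|-w_t(U)$ over the top segments $U$ of her vote in $P_t$.

**Proposition 2.** *For every $m\ge4$ and rational $\varepsilon\in(0,1/2)$ there is a procedure with*
$$O\!\left(\frac{\log^2(1/\varepsilon)}{\varepsilon^2}\,\log m\,\log\frac{\log m}{\varepsilon}\right)$$
*seats such that, at every time $t\le m$, the weights sum to $t$ and the average deficit of the voters is at most $\varepsilon t$. For fixed $\varepsilon$ it runs in time polynomial in $n$ and $m$.*

### 4.1 The schedule

Put
$$L=\lceil\log m\rceil,\qquad h=\lceil\log(2/\varepsilon)\rceil,\qquad\delta=\frac{\varepsilon}{8h+4},$$
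and let $k$ be the least positive integer with
$$40kL^5e^{-k\delta^2/2}\le\delta.\tag{1}$$
Then $k\delta\ge1$ and $k=O(\delta^{-2}\log(L/\delta))$.

For $0\le\ell\le L$, cut the sequence $c_1,c_2,\dots$ into consecutive *blocks of level $\ell$*, each of $k2^\ell$ candidates. We write $\mathrm{end}(B)$ for the arrival time of the last candidate of $B$. At time $t$ the procedure does the following.

1. It puts $c_t$ on the list with weight $1$.
2. For $\ell=1,\dots,L$, if a block $B$ of level $\ell$ ends at time $t$ and is not the first of its level, it *halves the preceding block* of level $\ell$. That is, it pairs up the listed members of that block in order of arrival. For each pair in turn, it releases one member and doubles the weight of the other.

In step 2 we say that $B$ *triggers* the halving. Section 4.3 specifies which member of a pair is released.

**Example 2.** To illustrate the schedule, take $k=1$. The block $\{c_1,c_2\}$ is halved at time 4 and $\{c_3,c_4\}$ at time 6. Both $\{c_5,c_6\}$ and $\{c_1,\dots,c_4\}$ are halved at time 8. The list then has four members, of weights $4,2,1,1$.

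Regard blocks of level $0$ as halved from the start. The two children of a block are halved before it is. By induction, a block of level $\ell\ge1$ has $2k$ listed members of weight $2^{\ell-1}$ just before its halving, and $k$ of weight $2^\ell$ just after. In particular, the weights sum to $t$.

After each time step, at most two blocks of each level have begun without being halved. So each level has at most four maximal halved blocks that have begun. These blocks cover $C_t$, and each has at most $k$ listed members. No block of level $L$ is halved by time $m$. The procedure therefore uses at most
$$s=4kL$$
seats, as required.

### 4.2 Bounding the deficit by a few tests

For the rest of Section 4, "block" means a block of level at least 1 that ends by time $m$. Fix a voter.

For a set $W$ of candidates, let $\lambda(B,W)$ be the decrease, possibly negative, in the weight of $W$ at the halving triggered by $B$. It is $0$ if $B$ triggers nothing. For $U\subseteq C_t$,
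$$|U|-w_t(U)=\sum_{B:\ \mathrm{end}(B)\le t}\lambda(B,U).\tag{2}$$

The set $\Lambda_B$ of *landmarks* of $B$ is the union, over all blocks $A\supseteq B$, of the list held just before $A$ begins. Thus $|\Lambda_B|\le sL$, and $\Lambda_A\subseteq\Lambda_B$ whenever $B\subseteq A$. The halving triggered by $B$ involves only candidates who were listed before $B$ began. Hence $\lambda(B,W)$ depends only on $W\cap\Lambda_B$. This is the purpose of the delay.

For $0\le g\le sL$, we define three sets.

- $\Lambda_B(g)$ consists of the voter's $g$ best landmarks of $B$, or all of them if there are fewer than $g$.
- $Z_B(g)$ consists of the candidates of $B$ whom she ranks below exactly $g$ landmarks of $B$.
- $W_B(g)=\Lambda_B(g)\cup\bigcup_{g'<g}Z_B(g')$.

A *pool for $B$* is either the set of all candidates or a set $Z_A(g)$ with $A\supseteq B$. For a pool $Z$, let $g(B,Z)$ be the smallest $g$ that maximizes $|Z\cap Z_B(g)|$. This is the gap between landmarks that receives the most candidates of $Z\cap B$.

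The *tests* of $B$ are the numbers
$$Y(B,Z)=\sum_{B'\subseteq B}\lambda\big(B',\Lambda_{B'}(g(B',Z))\big),\qquad Y'(B,g)=\sum_{B'\subseteq B}\lambda\big(B',W_B(g)\big),$$
where $Z$ is a pool for $B$, $0\le g\le sL$, and the sums run over blocks. There are at most $1+(L+1)(sL+1)\le5sL^2$ tests, and their indices do not depend on the votes. The *excess* $e(B)$ is the least nonnegative number such that every test of $B$ has absolute value at most $\delta|B|+e(B)$.

**Lemma 1.** *Whichever member of each pair is released, the voter's deficit at time $t$ is at most*
$$(2h+1)(\delta t+E_t)+2^{-h}t,\qquad\text{where }E_t=\sum_{B:\ \mathrm{end}(B)\le t}e(B).$$

*Proof.* Fix a top segment $U$ at time $t$. For a block $B$ ending by time $t$, put
$$g_B=|U\cap\Lambda_B|,\qquad Z_B^*=Z_B(g_B),\qquad T(B)=\sum_{B'\subseteq B}\lambda(B',U).$$
Then $U\cap\Lambda_B=\Lambda_B(g_B)$. A candidate $c\in B$ lies in $Z_B^*$ exactly when the landmarks of $B$ above $c$ are those in $U$. Since landmark sets are nested,
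$$B\subseteq A\ \Longrightarrow\ Z_B^*\subseteq Z_A^*.\tag{3}$$

We build families $\mathcal F_0,\dots,\mathcal F_h$, each consisting of disjoint blocks ending by time $t$. Each $A\in\mathcal F_j$ carries a pool $Z^A\supseteq Z_A^*$ for $A$, and
$$\sum_{A\in\mathcal F_j}|Z^A\cap A|\le2^{-j}t.\tag{4}$$
The family $\mathcal F_0$ consists of the maximal blocks ending by time $t$, each carrying the pool of all candidates. By (2), $|U|-w_t(U)=\sum_{A\in\mathcal F_0}T(A)$.

*From $\mathcal F_j$ to $\mathcal F_{j+1}$.* For $A\in\mathcal F_j$, a *miss* of $A$ is a maximal block $B\subseteq A$ with $g(B,Z^A)\ne g_B$. We allow $B=A$. Every block of $A$ that lies in no miss contributes the same term to $T(A)$ and to $Y(A,Z^A)$. Therefore
$$T(A)-\sum_{B\text{ miss of }A}T(B)=Y(A,Z^A)-\sum_{B\text{ miss of }A}Y(B,Z^A).\tag{5}$$
Let $\mathcal F_{j+1}$ consist of all misses, each miss $B$ carrying the pool $Z_B^*$.

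By (3), $Z_B^*=Z^A\cap Z_B(g_B)$. The set $Z^A\cap Z_B(g(B,Z^A))$ is disjoint from it and at least as large. So $|Z_B^*|\le\frac12|Z^A\cap B|$, which gives (4) for $j+1$.

Each term on the right of (5) is a test, and each family has total length at most $t$. Summing (5) over $A$ gives
$$\sum_{A\in\mathcal F_j}T(A)\le\sum_{B\in\mathcal F_{j+1}}T(B)+2(\delta t+E_t).\tag{6}$$

*The last family.* Let $B\in\mathcal F_h$. A candidate in $Z_B(g)$ with $g<g_B$ is above a landmark in $U$, so it belongs to $U$. One with $g>g_B$ is below a landmark outside $U$, so it does not. Hence $U\cap(\Lambda_B\cup B)$ is the disjoint union of $W_B(g_B)$ and $U\cap Z_B^*$.

The halvings triggered by blocks $B'\subseteq B$ involve only candidates of $\Lambda_B\cup B$. They include every halving that affects a candidate of $B$ by time $\mathrm{end}(B)$. Consequently
$$T(B)=Y'(B,g_B)+\sum_{c\in U\cap Z_B^*}\big(1-w_{\mathrm{end}(B)}(c)\big)\le Y'(B,g_B)+|Z_B^*|.$$
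By (4), the sum over $\mathcal F_h$ is at most $\delta t+E_t+2^{-h}t$. Adding (6) for $j=0,\dots,h-1$ proves the lemma. ∎

Note that the factor $2h+1$ depends on $\varepsilon$ only, and not on the number of levels.

### 4.3 Choosing whom to release

**Lemma 2.** *The releases can be chosen online so that, for every $t\le m$, the average of $E_t$ over the voters is at most $\delta t$. For fixed $\varepsilon$ this takes polynomial time.*

*Proof.* A test of $B$ is a sum of contributions $y$, one for each pair in the halvings triggered by blocks $B'\subseteq B$. Consider a pair $\{a,a'\}$ whose members have weight $u$, and let $W$ be the set that the test uses for $B'$. The contribution is $u(\mathbf 1_W(a')-\mathbf 1_W(a))$ if $a$ is kept, and the opposite if $a'$ is kept. Whether $a$ and $a'$ belong to $W$ is determined by $P_{\mathrm{end}(B')}$ and the earlier lists. It is therefore known when the pair is handled.

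If $B$ has level $\ell$, every contribution satisfies $|y|\le2^{\ell-1}=|B|/(2k)$, and
$$\sum y^2\le\sum_{i=1}^{\ell}2^{\ell-i}\,k\,4^{i-1}\le\frac{|B|^2}{2k}.\tag{7}$$

Put $\theta_B=k\delta/|B|$, so that $|\theta_By|\le\delta/2$. With each test $Y$ of $B$, of either kind, associate the two positive products $\Pi^\pm_Y=\prod(1\pm\theta_By)$, taken over the contributions made so far. Define
$$\Phi=\frac1n\sum_{\text{voters}}\ \sum_B\frac{|B|}{\mathrm{end}(B)}\sum_{\text{tests }Y\text{ of }B}\big(\Pi_Y^++\Pi_Y^-\big).$$
The $i$-th block of a level has $|B|/\mathrm{end}(B)=1/i$, and a level has at most $m/2$ blocks. These ratios thus sum to at most $L$ per level. Initially, therefore,
$$\Phi\le L^2\cdot10sL^2=40kL^5.$$

The two ways of handling a pair change $\Phi$ by opposite amounts. The procedure takes one that does not increase $\Phi$. This requires polynomially many operations on rationals of polynomial length.

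Suppose $B$ has ended. By (7) and the inequality $1+z\ge e^{z-z^2}$ for $|z|\le1/2$,
$$\Pi_Y^\pm\ge e^{\pm\theta_BY-k\delta^2/2}=e^{k\delta^2/2}\,e^{\theta_B(\pm Y-\delta|B|)}.$$
Also $\max(z,0)\le e^{\theta_Bz}/\theta_B$ for all $z$, and $1/\theta_B\le|B|$. Hence
$$e(B)\le|B|\,e^{-k\delta^2/2}\sum_{\text{tests }Y\text{ of }B}\big(\Pi_Y^++\Pi_Y^-\big).$$
Sum over the blocks with $\mathrm{end}(B)\le t$, using $|B|\le t|B|/\mathrm{end}(B)$, and average over the voters. The result is at most $te^{-k\delta^2/2}\Phi$, which is at most $\delta t$ by (1). ∎

By Lemmas 1 and 2, the average deficit is at most $(4h+2)\delta t+2^{-h}t\le\varepsilon t$. This proves Proposition 2.

### 4.4 From weights to scores

**Corollary 1.** *At every time $t$, and for every scoring rule, the list of Proposition 2 contains a candidate with score at least $\mu_t-\varepsilon$. For every shape $f$ and every $\rho<\mu$,*
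$$\mathrm{seats}_{r_f}(m,\rho)=O(\log m\log\log m).$$

*Proof.* Let $U_i$ be a voter's top segment of size $i$, let $D$ be her deficit, and put $\alpha_{t+1}=0$. The weighted sum of the points she gives is
$$\sum_{i=1}^t(\alpha_i-\alpha_{i+1})\,w_t(U_i)\ge\sum_{i=1}^t(\alpha_i-\alpha_{i+1})(i-D)\ge t\mu_t-D.$$
So the weighted average of the scores on the list is at least $\mu_t-\varepsilon$.

Now take a rational $\varepsilon\le(\mu-\rho)/2$. Nobody is released before time $4k$. From then on $\mu_t-\varepsilon\ge\mu-\frac1{4k}-\varepsilon\ge\rho$, while no score exceeds $1$. ∎

Voters need only compare each newcomer with the listed candidates. Indeed, run the procedure on fictitious votes in which the newcomer is placed right above the best listed candidate it beats, or last if there is none. By induction on $t$, a listed candidate is truly preferred to everyone below it in the fictitious vote. Its true score is thus at least its fictitious score.

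## 5 Lower bounds

### 5.1 Random voters

A *random voter* chooses where to insert $c_t$ using private coins and the lists $S_1,\dots,S_{t-1}$. Once a history is fixed, she produces a random vote. All probabilities below refer to her coins, with the history fixed.

**Lemma 3.** *Fix a scoring rule, a random voter, a procedure and $\eta\in(0,1)$. There is a profile with $O(\eta^{-2}m\log m)$ voters in which every final score is within $\eta$ of the expected number of points that the random voter gives that candidate, under the history that the procedure produces on this profile.*

*Proof.* A history is determined by the release times, so there are at most $(m+1)^m$ histories. Draw the coins of $n$ independent copies of the voter. For a fixed history and candidate, Hoeffding's inequality bounds the probability of a deviation above $\eta$ by $2e^{-2n\eta^2}$. For some $n=O(\eta^{-2}m\log m)$, one draw therefore works for all histories and candidates.

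Fix that draw, and let the voters and the procedure move in turn. This produces a profile and a history. Being deterministic, the procedure produces this history whenever it is run on this profile. ∎

We combine random voters by means of a *pointer*, which is a gap in the current vote. A group of consecutive candidates is inserted contiguously at the pointer. Its internal order is decided using fresh coins and the lists restricted to the group. The pointer then moves to a gap inside the group or at one of its ends. Thus a member of the group that lies above the new pointer is above all later groups, and any other member is below them.

We first force the release of a strong candidate.

**Lemma 4.** *For every $\eta\in(0,1)$ there is an integer $d\ge1$ with the following property. For every $s$ there is a random voter on $(s+1)^d$ candidates such that every history with $s$ seats determines a candidate $x$ with $\Pr[a\succeq x]\le\eta$ for all $a$ on the final list.*

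*Proof.* Let $\beta=1-\eta/2$. By induction on $d\ge0$, we construct a voter for which each history determines a candidate $x$ and an event $G$ of probability $\beta$ such that
$$\Pr[G\text{ and }a\succeq x]\le\beta^{d+1}\quad\text{for all }a\text{ on the final list.}$$
The lemma follows once $\beta^{d+1}\le\eta/2$. For $d=0$, let $x$ be the only candidate and decide $G$ by a coin.

For $d+1$, run the construction for $d$ on $s+1$ successive groups. Group $i$ yields $x_i$ and $G_i$. The pointer then moves right below $x_i$ if $G_i$ occurs, and right above the whole group otherwise. Some group $j$ has no member on the final list. Take the first such $j$, and put $x=x_j$ and $G=G_j$.

Let $a$ be on the final list and belong to group $i$. If $i>j$, then $G$ implies $x\succ a$. If $i<j$, then $a\succ x$ requires both $G_i$ and $a\succeq x_i$. Since $a$ was listed at the end of group $i$, this has probability at most $\beta^{d+1}$. It is independent of $G$, which gives the bound $\beta^{d+2}$. ∎

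### 5.2 Any constant fraction

The next lemma is the source of the factor $\log\log m$. A short list has few members at most time scales. If a voter happens to rank highly all the survivors from some period, she can place the released candidates of that period above all future arrivals without helping those survivors further. This is unlikely at any one scale, but there are about $\log m$ scales.

**Lemma 5.** *For every $\eta\in(0,1/2)$ there is $c>0$ such that, for all large $M$, some random voter on $M$ candidates has the following property. Under every history with $s\le c\log M\log\log M$ seats, each $a\in S_M$ is ranked above at most $5\eta M$ candidates in expectation.*

*Proof.* Put
$$q=\lceil4/\eta^2\rceil,\quad L=\lfloor\tfrac12\log_qM\rfloor,\quad k=\lfloor\tfrac12\log_{1/\eta}L\rfloor,\quad p=\frac4{\eta L}.$$
Then $\eta^{-k}\le\sqrt L$, and $p\le\eta^k$ for large $M$. Choose $c$ so that $s\le\eta kL/(2q)$.

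*The voter.* She draws an offset uniformly from $\{0,\dots,q^L-1\}$. After that many candidates, she forms as many consecutive blocks of length $q^L$ as fit. Their union $I$ omits at most $2\sqrt M$ candidates. These blocks have level $L$, and each block of level $\ell\ge1$ is cut into $q$ equal consecutive blocks of level $\ell-1$. The last of these is its *tail*, and the others form its *body*. Below we use only blocks of levels $1,\dots,L$.

Let $R(B)$ be the set of candidates in the body of $B$ that belong to $S_{\mathrm{end}(B)}$. Call $B$ *thin* if $|R(B)|\le k$. The voter *marks* each candidate independently with probability $\eta$. She *lifts* a thin block $B$ if all of $R(B)$ is marked and a further independent coin, of success probability $p\eta^{-|R(B)|}$, succeeds. Given the offset, each thin block is lifted with probability exactly $p$.

Her vote has an upper part and a lower part. A marked newcomer goes on top of the upper part, and an unmarked one on top of the lower part. When a lifted block ends, those of its members that are in the lower part form the top of that part. She transfers them to the upper part, which moves the boundary and leaves the ranking unchanged.

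*Listed candidates are rarely in the upper part.* Let $a\in S_M$. If $a$ lies in the body of a lifted block $B$, then $a\in R(B)$, so $a$ is marked. At each level, the offset puts $a$ in a tail with probability at most $1/q$. Hence
$$\Pr[a\text{ ends in the upper part}]\le\eta+Lp/q\le2\eta.\tag{8}$$

*Most candidates lie in many thin blocks.* Fix the offset and a time $t$. Consider the blocks $B$ whose tails contain $c_t$. Their bodies are pairwise disjoint, and their sets $R(B)$ are contained in $S_t$. So these sets have total size at most $s$. Summing over $c_t\in I$ gives
$$\sum_{x\in I}\sum_{B\ni x}|R(B)|=\sum_B|B|\,|R(B)|\le qs|I|\le\tfrac12\eta kL|I|.$$
It follows that all but at most $\eta|I|$ candidates of $I$ lie in at least $L/2$ thin blocks. Call these candidates *typical*.

*The lower part is small.* Let $N_x$ be the number of lifted blocks containing $x$. For typical $x$ we have $\mathbb E N_x\ge pL/2=2/\eta$.

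Two thin blocks $B,B'$ are lifted independently if $R(B)\cap R(B')=\emptyset$. Otherwise both are lifted with probability $p^2\eta^{-|R(B)\cap R(B')|}\le p^2\sqrt L$. Let $D_x$ count the unordered pairs of this second kind among the thin blocks containing $x$. Then
$$\operatorname{Var}N_x\le pL+2D_xp^2\sqrt L.$$
For typical $x$, Chebyshev's inequality gives
$$\Pr[N_x=0]\le\eta+8D_xL^{-3/2}.$$

If $B'$ is thin and has level $\ell'$, at most $k$ of its blocks of level $\ell<\ell'$ meet $R(B')$. Therefore
$$\sum_{x\in I}D_x\le|I|\sum_{\ell<\ell'}kq^{\ell-\ell'}\le kL|I|.$$
Every candidate with $N_x>0$ ends in the upper part. For large $M$, the expected size of the final lower part is thus at most
$$2\sqrt M+\big(2\eta+8k/\sqrt L\big)M\le3\eta M.$$
If $a$ is in the lower part, so is everyone ranked below it. Together with (8), this gives the bound $5\eta M$. ∎

**Proposition 3.** *For every shape $f$ and every $\rho>0$, $\mathrm{seats}_{r_f}(m,\rho)=\Omega(\log m\log\log m)$. This already holds for electorates of $O(m\log m)$ voters.*

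*Proof.* Put $u=\sqrt{6\eta}+f(\sqrt{6\eta})$. By continuity at $0$, we can fix $\eta\in(0,1/6)$ with $(u+\eta)/(1-2\eta)<\rho$. Take $d$ and $c$ from Lemmas 4 and 5, and suppose $s\le\frac c2\log m\log\log m$, with $m$ large.

Apply Lemma 4 to the first $b=(s+1)^d=o(m)$ candidates, obtaining $x$. Insert the other $M=m-b$ candidates right below $x$, ordered as in Lemma 5.

- Candidate $x$ gets at least $f(M/(m-1))\ge1-\eta$ points, by continuity at $1$.
- A listed candidate of the first group is below the whole second group with probability at least $1-\eta$. It expects at most $\eta+f(b/(m-1))\le u$ points.
- A listed candidate of the second group is above at most $b+5\eta M\le6\eta(m-1)$ candidates in expectation. By Markov's inequality it expects at most $u$ points.

Lemma 3 gives a profile in which $x$ has score at least $1-2\eta$ and every listed candidate has score at most $u+\eta$. ∎

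### 5.3 At and above the mean

**Proposition 4.** *Let $f$ be a shape. If $\rho>\mu$, then $\mathrm{seats}_{r_f}(m,\rho)=m^{\Omega(1)}$. If $\rho>\max(\mu,1/2)$, then $\mathrm{seats}_{r_f}(m,\rho)=\Theta(m)$.*

*Proof.* In both cases a first group of $b$ candidates yields a released candidate $x$. The other $M=m-b$ candidates are inserted right below $x$ in uniformly random order. Each of them is uniformly distributed over $M$ positions, so it expects at most $m\mu_m/M$ points. Candidate $x$ gets at least $f(M/(m-1))$ points.

For the first claim, fix $0<\eta<\min(\mu,1/2)$ with $(\mu+2\eta)/(1-2\eta)<\rho$, and apply Lemma 4 to the first group. If $s+1\le m^{1/(2d)}$, then $b\le\sqrt m$. Listed candidates then expect at most $\mu+o(1)$ points, while $x$ gets $1-o(1)$. By Lemma 3 the procedure is not $\rho$-safe.

For the second claim, suppose $s+1\le\gamma m$. Order the first $b=s+1$ candidates uniformly at random, and let $x$ be the first of them that is missing from $S_b$. Any other member of this group is below $x$ with probability $1/2$, so it expects at most $1/2+f(\gamma)$ points. Later candidates expect at most $\mu_m/(1-\gamma)$ points, and $x$ gets at least $f(1-\gamma)$. For small enough constants $\gamma$ and $\eta$, Lemma 3 again shows that the procedure is not $\rho$-safe. Finally, $m$ seats always suffice. ∎

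**Proposition 5.** *For Borda, a $1/2$-safe procedure needs $m^{\Omega(1)}$ seats.*

*Proof.* We count unnormalized points, that is, the number of candidates ranked below. Apply Lemma 4 with $\eta=1/4$ to the first $b=(s+1)^d$ candidates, and put the pointer right below $x$. Let $z\le b-1$ be the expected number of these candidates below $x$. Then $x$ expects $X=z+m-b$ points.

Next insert $2b$ groups of $s+1$ candidates, each in uniformly random order. After each group, the pointer moves right above the group with probability $1/(2s+4)$. Otherwise it moves right below the earliest-arriving member of the group that is not listed. In expectation, $(s+1)/2-1/4$ members of the group lie below the pointer. A listed member lies above it with probability $1/2-1/(4s+8)$.

Let $N=2b(s+1)$, and insert the last $M=m-b-N$ candidates at the pointer in uniformly random order. Each of them expects
$$z+\frac N2-\frac b2+\frac{M-1}2=\frac X2-\frac{b+1-z}2\le\frac X2-1$$
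points. Any earlier listed candidate expects at most $b+N+M/2-M/(4s+8)$ points. If $s\le m^{1/(d+3)}$ and $m$ is large, this is also at most $X/2-1$.

Apply Lemma 3 with accuracy $1/(2m)$. It changes each of these quantities by less than $1/2$, so every listed candidate has less than half the score of $x$. ∎

The following table collects the values of $\mathrm{seats}_r(m,\rho)$.

| Rule | Ratio | Seats | Reference |
|---|---|---|---|
| veto | $\rho<1$ | $O(1)$ | Prop. 1 |
| $K$-approval, fixed $K$ | $\rho>0$ | $\Theta(m)$ | Prop. 1 |
| Borda | $0<\rho<1/2$ | $\Theta(\log m\log\log m)$ | Cor. 1, Prop. 3 |
| Borda | $\rho=1/2$ | $m^{\Omega(1)}$ | Prop. 5 |
| Borda | $\rho>1/2$ | $\Theta(m)$ | Prop. 4 |
| shape of mean $\mu$ | $0<\rho<\mu$ | $\Theta(\log m\log\log m)$ | Cor. 1, Prop. 3 |
| shape of mean $\mu$ | $\rho>\mu$ | $m^{\Omega(1)}$ | Prop. 4 |
| shape of mean $\mu$ | $\rho>\max(\mu,1/2)$ | $\Theta(m)$ | Prop. 4 |

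## 6 Related work

### 6.1 Voting with new candidates

The extension model and the aim of releasing candidates early come from Chevaleyre et al. [5]. So does the device of helping a candidate by inserting newcomers right below it [5, Lemma 6], which we use throughout Section 5. Their paper and its sequels by Xia et al. [16] and Baumeister et al. [2] study the complexity of recognizing possible winners. Our lower bounds concern the number of candidates kept, and they hold regardless of computing power.

Ghasemi et al. [11] and Fujii et al. [10] study distortion when each newcomer either replaces a single incumbent or is rejected for good. In our terms, they use one seat and a different measure of quality. Do et al. [8] fill a committee by irrevocable decisions based on approval ballots. Dong and Peters [9] maintain proportional committees as the candidate set changes.

### 6.2 Quantile summaries

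For a single ranking of $m$ items, Greenwald and Khanna [12] estimate all ranks within $\varepsilon m$ while storing $O(\varepsilon^{-1}\log(\varepsilon m))$ items. Cormode and Veselý [6] prove that this is optimal for deterministic comparison-based algorithms. Their adversary, like those of Section 5, nests later items in a gap left by earlier ones. Our list must serve arbitrarily many rankings at once, with a small error on average. For small fixed $\varepsilon$, Propositions 2 and 3 show that this costs an additional factor $\Theta(\log\log m)$.

Repeated halving goes back to Munro and Paterson [14] and Manku et al. [13], and Agarwal et al. [1] analyse a randomized version. Keeping several recent blocks of each size resembles the exponential histograms of Datar et al. [7]. Lemma 2 is an instance of Raghavan's method of pessimistic estimators [15]. To our knowledge, the new ingredients are Lemma 1, which shows that a delay prevents errors from accumulating over the levels, and the matching construction in Lemma 5.

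### 6.3 Random sampling

If the votes are fixed in advance, keeping one uniformly random candidate gives expected score $\mu_t$. However, releases are announced, and later arrivals and votes may depend on them. Ben-Eliezer and Yogev [3] show that such feedback can defeat reservoir sampling, and Braverman et al. [4] show that merge-and-reduce methods withstand it. The electorates of Section 5 work against every history. Their lower bounds therefore also hold for randomized procedures, provided the votes on newcomers may depend on earlier lists.

## 7 Conclusion

Under Borda, keeping the exact winner available may require keeping almost everybody, whereas any fixed positive fraction below one half of its score requires $\Theta(\log m\log\log m)$ seats. The same procedure serves all scoring rules. For rules with a shape, the mean score is the supremum of the ratios that $m^{o(1)}$ seats can guarantee.

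Several questions remain open. We have not determined how the constant depends on $\mu-\rho$. We also do not know the exact order of growth for Borda at $\rho=1/2$, or for other shapes when $\mu\le\rho\le\max(\mu,1/2)$. Finally, our lower bounds use polynomially many voters, while keeping one voter's favourite is always $1/n$-safe. It would be useful to know the best list size for a small jury.
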